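# The Exponential Complexity of Monotone Optimization with a Random Separable Cost, with Applications to Reliability Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A nondecreasing function on $\{0,\dots,N\}^n$, known only through its values, is to be maximized under one separable cost constraint. In the worst case, enumeration cannot be improved by more than a polynomial factor. We determine the exact exponential order of the number of evaluations when the costs of the variables are independent, bounded and random, with increments that are rarely very small. The objective and the budget are worst case, but are fixed before the costs are drawn.

The exponent is given by an explicit variational formula. One randomized splitting method attains it with high probability for all such cost distributions, and no algorithm has a smaller exponent. The same holds for cost minimization under a monotone constraint. For binary variables with costs uniform on $[0,1]$, the base of the exponential falls from $2$ to a number between $1.361$ and $1.364$. For a fixed number of linear constraints with independent, bounded coefficients of bounded density, we prove an exponential saving over enumeration. The upper bounds apply to redundancy allocation in every coherent system.

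**Key Words:** Monotone optimization, nonlinear knapsack problem, smoothed analysis, oracle complexity, reliability optimization.

## 1 Introduction

Let $X=\{0,1,\dots,N\}^n$. We study the problem

$$
\begin{aligned}
&\max\ f(x)\\
&\text{s.t. } G_j(x)=\sum_{i=1}^n g_{ij}(x_i)\le c_j,\quad j=1,\dots,m,\\
&\qquad x\in X,
\end{aligned}\tag{1.1}
$$

where $f$ is nondecreasing in each variable, $c_j\ge0$, and each $g_{ij}$ is nondecreasing with $g_{ij}(0)=0$ and $g_{ij}(N)\le1$. Put $g_i=\sum_jg_{ij}$ and $G=\sum_jG_j$. For $m=1$ we also study the cost minimization problem

$$
\operatorname{opt}(F)=\min\{G(x)\mid x\in F\}.\tag{1.2}
$$

Here $F\subseteq X$ is a nonempty *up-set*, meaning that $x\in F$ and $z\ge x$ imply $z\in F$. The costs are given explicitly. An *evaluation* returns one value of $f$, or tests one point for membership in $F$.

These problems arise in the design of complex reliability systems, where evaluations are expensive and monotonicity is the structure common to all networks. Sun, McKinnon and Li [17] based a global optimization method on this structure. Their work raises a basic question: how much of the search can monotonicity save?

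Earlier work is of two kinds. The first gives exact methods for monotone problems. These include partial enumeration [13][16], convexification followed by outer approximation and branch-and-bound [14][17], and polyblock methods [18][19]. No such method can do much better than enumeration on every instance. Indeed, for equal linear costs and a suitable budget, the points that exhaust the budget form an antichain of size at least $(N+1)^n/(nN+1)$, on which $f$ can be arbitrary. Smaller exponents are known if approximate solutions are accepted [9].

The second kind uses random or randomly perturbed data. Random linear knapsack problems are solved in expected polynomial time [5]. Branch-and-bound solves random linear binary programs with a fixed number of constraints in polynomial time with good probability [8]. Both results need a linear objective. With an arbitrary objective and a random linear cost, the expected number of Pareto optimal points is polynomial [4], but this gives no way of finding them.

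The purpose of this paper is to answer the question exactly, on the exponential scale, for one random separable cost. Let $m=1$ and let $g_1,\dots,g_n$ be independent random functions. For a probability vector $w=(w_0,\dots,w_N)$, write $W_k=w_0+\dots+w_k$. Define

$$
\varphi_i(p)=\max_w\ \mathbb E\ln\frac{\sum_k w_k\,e^{-pg_i(k)}}{\max_k W_k\,e^{-pg_i(k)}},
\qquad
\Phi=\sup_{p>0}\sum_{i=1}^n\varphi_i(p).\tag{1.3}
$$

Suppose that very small cost increments are unlikely. We prove that $\exp(\Phi+o(n))$ evaluations suffice with high probability for every $f$ and $c_1$, or every $F$, fixed before the costs are drawn. We also prove that every algorithm needs $\exp(\Phi-o(n))$ evaluations for some such instance. The costs need not be identically distributed, so small random perturbations of prescribed positive prices are included. For identically distributed costs, enumeration has the optimal exponent only if the costs are deterministic. To our knowledge, neither the exponent nor an exponential saving for arbitrary monotone objectives was known.

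Like [17], we begin with a separable transformation depending on a parameter $p$. There it produces convex functions, and here it turns the cost into a probability distribution. Our method uses the binary recursion of Karger and Stein [12], and it clones surviving trials as in [1]. Lemma 3.1 compares a sum with a randomly weighted maximum, in the spirit of [2][10]. Its proof follows the coordinatewise induction familiar from hypercontractivity [3].

Section 2 introduces the transformation and the method. Section 3 proves the matching bounds and a weaker upper bound for several constraints. Section 4 treats reliability optimization and evaluates the exponent in two cases.

## 2 An exponential transformation and a splitting method

In this section the costs are deterministic and $n\ge2$. Let

$$
\delta_i=\min_{0\le k<N}\bigl(g_i(k+1)-g_i(k)\bigr),\qquad \delta=\min_i\delta_i,
$$

and assume that $\delta>0$.

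For $p\ge0$, let $Q_p$ be the distribution on $X$ with independent coordinates and $Q_p\{z_i\ge k\}=e^{-pg_i(k)}$. Then

$$
Q_p\{z\mid z\ge x\}=e^{-pG(x)},\qquad Q_p(x)=e^{-pG(x)}\pi_p(x),\tag{2.1}
$$

where

$$
\pi_p(x)=\prod_{i:\,x_i<N}\left(1-e^{-p(g_i(x_i+1)-g_i(x_i))}\right).
$$

If $z$ and $z'$ are independent with distributions $Q_p$ and $Q_{p'}$, their coordinatewise minimum $z\wedge z'$ has distribution $Q_{p+p'}$. In particular, $Q_p(F)$ is nonincreasing in $p$ for every up-set $F$.

Put $\bar p=\ln(2n)/\delta$. Given $B>0$, let $s=(\ln2)/B$ and $T=\lceil\bar p/s\rceil$. A *$B$-tree* is a complete binary tree of depth $T$ with random labels in $X$. The root has label $(N,\dots,N)$. Each child of a node labelled $z$ has label $z\wedge\xi$, where $\xi$ is a fresh sample from $Q_s$. A *$B$-forest* consists of $2n(T+1)$ independent $B$-trees. Nodes are generated only when they are needed.

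**LEMMA 2.1**

(i) *For any $A\subseteq X$, the expected number of nodes at depth $t$ of a $B$-tree with label in $A$ is $e^{pB}Q_p(A)$, where $p=ts$.*

(ii) *If $G(x)\le B$, then $x$ labels a leaf of a $B$-forest with probability at least $1-e^{-n}$.*

PROOF. (i) There are $2^t=e^{pB}$ nodes at depth $t$, and each label has distribution $Q_p$.

(ii) Call an edge good if its sample satisfies $\xi\ge x$. By (2.1), edges are good independently, each with probability $e^{-sG(x)}\ge1/2$. Let $r_t$ be the probability that there is a good path of length $t$ from the root. Then $r_0=1$ and

$$
r_{t+1}\ge1-(1-r_t/2)^2=r_t-r_t^2/4.
$$

Induction gives $r_t\ge1/(t+1)$.

Condition on the set of good edges, and take the leftmost good path to a leaf, if there is one. The label of that leaf has distribution $Q_{Ts}$ conditioned on being at least $x$. It therefore equals $x$ with probability

$$
\pi_{Ts}(x)\ge1-ne^{-\bar p\delta}=1/2.
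$$

Thus each tree has a leaf labelled $x$ with probability at least $1/(2T+2)$. The trees are independent, and (ii) follows. **Q.E.D.**

We now describe the *splitting method*. Let $\eta=1/\bar p$.

*Problem (1.1).* Write $z\succ x$ if $f(z)>f(x)$, or if $f(z)=f(x)$ and $z$ is lexicographically larger. This total order does not depend on the costs, and $z\ge x$ implies $z\succeq x$.

1. For each $y\in(\eta\mathbb Z)^m$ with $0\le y_j\le\min(c_j,n)$ for all $j$, take a $B$-forest with $B=\sum_jy_j+m\eta$. In this forest, discard any node whose label $z$ has $G_j(z)<y_j$ for some $j$.
2. Evaluate the undiscarded roots of all forests and place them in one list.
3. Remove from the list a node with $\succ$-largest label. If the label is feasible, return it. Otherwise evaluate its undiscarded children, add them to the list, and repeat. The method fails if the list becomes empty.

*Problem (1.2).* For $B=\eta,2\eta,\dots$, search a fresh $B$-forest depth first, expanding only nodes with label in $F$. Record the cheapest member of $F$ seen. At the end of a round, return this member if its cost is at most $B$.

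For (1.1), let $x^*$ be the $\succ$-largest feasible point, and put

$$
F^*=\{z\mid z\succ x^*\},\qquad v(z)=\max_j\bigl(G_j(z)-c_j\bigr).
$$

Then $F^*$ is an up-set and $v>0$ on $F^*$. Define

$$
\Lambda=\sup_{p\ge0}\sum_{z\in F^*}e^{-pv(z)}\pi_p(z)\quad\text{for (1.1)},
\qquad
\Lambda=\sup_{p\ge0}e^{p\operatorname{opt}(F)}Q_p(F)\quad\text{for (1.2)}.\tag{2.2}
$$

**THEOREM 2.1** *Fix $m$. With probability at least $1-2/n$, the splitting method returns an optimal solution after at most $\operatorname{poly}(n,1/\delta)(1+\Lambda)$ evaluations.*

PROOF. Consider (1.1) first. The number of trees and their depths are polynomially bounded in $n$ and $1/\delta$.

Round each $G_j(x^*)$ down to a multiple $y_j$ of $\eta$. The corresponding $B$ is at least $G(x^*)$. By Lemma 2.1(ii), with probability at least $1-e^{-n}$ this forest has a leaf labelled $x^*$. Suppose that it does.

All labels on the path to this leaf are at least $x^*$, so none of its nodes is discarded. Until the method stops, the list contains a node of this path. Hence every removed label is $\succeq x^*$. The method therefore returns $x^*$ and expands only nodes with label in $F^*$.

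In any forest, an undiscarded label $z$ satisfies

$$
G(z)-\sum_jy_j\ \ge\ \max_j\bigl(G_j(z)-y_j\bigr)\ \ge\ v(z).
$$

At depth $t<T$ we have $p=ts<\bar p$. By Lemma 2.1(i) and (2.1), the expected number of undiscarded nodes at this depth of one tree with label in $F^*$ is at most

$$
e^{pm\eta}\sum_{z\in F^*}e^{-pv(z)}\pi_p(z)\le e^m\Lambda.
$$

Each expansion costs at most two evaluations. Summing over depths and trees, and applying Markov's inequality with factor $n$, proves the assertion.

For (1.2), the method cannot stop while $B<\operatorname{opt}(F)$. In the first round with $B\ge\operatorname{opt}(F)$, a fixed optimal point labels a leaf with probability at least $1-e^{-n}$. The labels of its ancestors lie in $F$, so this leaf is reached and an optimal point is returned.

Up to and including that round, $B\le\operatorname{opt}(F)+\eta$. Each depth $t<T$ of each tree therefore contributes at most $e\Lambda$ expansions in expectation. There are at most $n\bar p+1$ such rounds, and we conclude as before. **Q.E.D.**

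**REMARK 2.1** Apart from the evaluations, the method uses polynomially many arithmetic and sampling operations per node. For (1.2) it needs only polynomial memory.

## 3 Complexity under random costs

Let $m=1$ until further notice, and fix $N$ and $K$. We make the following assumptions.

(A1) The functions $g_1,\dots,g_n$ are independent, and $0=g_i(0)<g_i(1)<\dots<g_i(N)\le1$.

(A2) $\Pr(\delta_i\le t)\le Kt$ for all $i$ and all $t>0$.

The values of a single $g_i$ may depend on one another in any way. An algorithm may be randomized and may know both the distributions and the realized costs. We require it to evaluate the point that it returns, which costs at most one extra evaluation. Probabilities refer to the costs and the algorithm's random choices together.

**THEOREM 3.1** *Assume* (A1) *and* (A2)*, let $m=1$, and define $\Phi$ by* (1.3)*. There is a constant $C=C(K)$ for which the following hold as $n\to\infty$, uniformly over the instances and distributions.*

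(i) *For every nondecreasing $f$ and budget $c_1\ge0$ fixed before the costs are drawn, the splitting method solves* (1.1) *within*
$$\exp\bigl(\Phi+Cn^{3/4}\ln n\bigr)$$
*evaluations with probability $1-o(1)$. The same holds for* (1.2) *with any fixed nonempty up-set $F$.*

(ii) *For every algorithm there are such $f$ and $c_1$ for which it solves* (1.1) *within*
$$\exp\bigl(\Phi-Cn^{3/4}\ln n\bigr)$$
*evaluations with probability only $o(1)$. The same holds for* (1.2) *with a suitable fixed $F$.*

The upper bound rests on an inequality that holds for all up-sets.

**LEMMA 3.1** *Under* (A1)*, for every fixed nonempty up-set $F$ and every $p\ge0$,*

$$
\mathbb E\ln Q_p(F)+p\,\mathbb E\operatorname{opt}(F)\le\sum_{i=1}^n\varphi_i(p).
$$

PROOF. Let $q_l$ be the $l$-th marginal of $Q_p$. We replace sums by maxima, one coordinate at a time. Define

$$
H_i(k)=\sum_{z_{i+1},\dots,z_n}\ \prod_{l>i}q_l(z_l)\ \max_{z_1,\dots,z_{i-1}}
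\left[e^{-p\sum_{l<i}g_l(z_l)}\,\mathbf 1_F(z_1,\dots,z_{i-1},k,z_{i+1},\dots,z_n)\right].
$$

Put $Z_i=\sum_kq_i(k)H_i(k)$ for $i\le n$, and $Z_{n+1}=e^{-p\operatorname{opt}(F)}$. Then $Z_1=Q_p(F)$, and all $Z_i$ lie in $[e^{-pn},1]$. A maximum of sums is at most the sum of the maxima, so

$$
\max_k e^{-pg_i(k)}H_i(k)\le Z_{i+1}.\tag{3.1}
$$

Since $F$ is a nonempty up-set, $H_i$ is nondecreasing and $H_i(N)>0$. With $H_i(-1)=0$, the numbers

$$
w_k=\frac{H_i(k)-H_i(k-1)}{H_i(N)}
$$

form a probability vector. Summation by parts gives $Z_i=H_i(N)\sum_kw_ke^{-pg_i(k)}$. By (3.1),

$$
\frac{Z_i}{Z_{i+1}}\le\frac{\sum_kw_ke^{-pg_i(k)}}{\max_kW_ke^{-pg_i(k)}}.
$$

The vector $w$ depends only on the functions $g_l$ with $l\ne i$. Conditioning on them gives $\mathbb E\ln(Z_i/Z_{i+1})\le\varphi_i(p)$. Now sum over $i$. **Q.E.D.**

We need two further estimates. Put $\tau=\sqrt{n\ln n}$. Suppose that $Y$ is a function of $n$ independent arguments and changes by at most $a$ when one argument is changed. The bounded differences inequality [11][15] gives

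$$
\Pr(Y>\mathbb EY+a\tau)\le n^{-2},\qquad \Pr(Y<\mathbb EY-a\tau)\le n^{-2}.\tag{3.2}
$$

Next, put $\Gamma=n^{1/4}$ and $\rho_i=-\ln(1-e^{-\Gamma\delta_i})$. By (A2) and integration by parts,

$$
\mathbb E\rho_i\le K\int_0^\infty-\ln(1-e^{-\Gamma t})\,dt=\frac{K\pi^2}{6\Gamma}\le\frac{2K}{\Gamma}.\tag{3.3}
$$

PROOF OF THEOREM 3.1(i). Let $(A,c)=(F^*,c_1)$ for problem (1.1), and $(A,c)=(F,\operatorname{opt}(F))$ for problem (1.2). In both cases $G\ge c$ on $A$, and by (2.1),

$$
\Lambda=\sup_{p\ge0}e^{pc}Q_p(A).
$$

We first find a deterministic up-set $F_0$ such that, with probability at least $1-1/n$,

$$
A\subseteq F_0,\qquad c\le\mathbb E\operatorname{opt}(F_0)+\tau.\tag{3.4}
$$

Here $\operatorname{opt}(\emptyset)=\infty$. For (1.2), take $F_0=F$ and use (3.2).

For (1.1), the upper segments of the order $\succ$ form a deterministic chain of up-sets from $\emptyset$ to $X$. Let $F_0$ be the largest of them with $\Pr(\operatorname{opt}(F_0)>c)\ge1/n$. It is not $X$, because $c\ge0$. If $F^*\not\subseteq F_0$, then the next segment in the chain consists entirely of infeasible points. This has probability less than $1/n$. The second inequality in (3.4) follows from (3.2) and the choice of $F_0$.

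If $F_0$ is empty, (3.4) gives $\Lambda=0$, so assume that it is not. As a function of $g_i$, the quantity $Q_p(F_0)$ is a nonnegative linear combination of the numbers $e^{-pg_i(k)}$, again by summation by parts. Changing $g_i$ therefore changes $\ln Q_p(F_0)$ by at most $p$. By Lemma 3.1 and (3.2), with probability $1-o(1)$,

$$
\ln Q_{p'}(F_0)\le\Phi-p'\,\mathbb E\operatorname{opt}(F_0)+\Gamma\tau
$$

for all multiples $p'$ of $n^{-1/4}$ in $[0,\Gamma]$.

Given $p\le\Gamma$, round it down to such a $p'$. Using (3.4), $Q_p(F_0)\le Q_{p'}(F_0)$ and $\operatorname{opt}(F_0)\le n$, we obtain

$$
e^{pc}Q_p(A)\le\exp\bigl(\Phi+n^{3/4}+2\Gamma\tau\bigr),\qquad 0\le p\le\Gamma.\tag{3.5}
$$

For $p>\Gamma$, use $G\ge c$ on $A$ and $\pi_\Gamma(z)\ge\exp(-\sum_i\rho_i)$ to get

$$
e^{pc}Q_p(A)\le\sum_{z\in A}e^{-\Gamma(G(z)-c)}\le e^{\sum_i\rho_i}\,e^{\Gamma c}Q_\Gamma(A).\tag{3.6}
$$

By (3.3) and Markov's inequality, $\sum_i\rho_i\le n^{3/4}\ln n$ with probability $1-o(1)$. Then (3.5) and (3.6) give $\Lambda\le\exp(\Phi+O(n^{3/4}\ln n))$.

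Finally, $\Phi\ge0$, and (A2) gives $\delta\ge n^{-2}$ with probability at least $1-K/n$. Theorem 2.1 completes the proof. **Q.E.D.**

For the lower bound, we use the maximizing vectors in (1.3) to hide cheap solutions.

PROOF OF THEOREM 3.1(ii). Write $\Psi(p)=\sum_i\varphi_i(p)$.

*Step 1: restricting $p$.* By summation by parts, the ratio in (1.3) equals

$$
\sum_{k<N}\left(1-e^{-p(g_i(k+1)-g_i(k))}\right)\theta_k+\theta_N,
\qquad
\theta_k=\frac{W_ke^{-pg_i(k)}}{\max_lW_le^{-pg_i(l)}}\in[0,1].\tag{3.7}
$$

Suppose that $p>\Gamma$. Replace $p$ by $\Gamma$ and each $W_k$ by $W_k^{\Gamma/p}$. The new numbers are again the partial sums of a probability vector. Each $\theta_k$ becomes $\theta_k^{\Gamma/p}\ge\theta_k$, and each coefficient in (3.7) is now at least $e^{-\rho_i}$. By (3.3), $\Psi(p)\le\Psi(\Gamma)+2Kn^{3/4}$.

We can therefore fix $p\in(0,\Gamma]$ with

$$
\Psi(p)\ge\Phi-2Kn^{3/4}-1.\tag{3.8}
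$$

*Step 2: choosing the budget.* Let $w^i$ attain $\varphi_i(p)$. Define a deterministic probability distribution on $X$ and its distribution function by

$$
D(x)=\prod_iw^i_{x_i},\qquad W(z)=D\{x\mid x\le z\}=\prod_iW^i_{z_i}.
$$

Let

$$
L=\ln\sum_xD(x)e^{-pG(x)},\qquad M=\ln\max_zW(z)e^{-pG(z)}.
$$

Each of $L$ and $M$ is a sum of $n$ independent variables with values in $[-p,0]$, and $\mathbb EL-\mathbb EM=\Psi(p)$.

Given the costs, draw $\tilde x$ from the product distribution $D(x)e^{-pG(x)-L}$. The pairs $(g_i,\tilde x_i)$ are independent, so $G(\tilde x)$ is a sum of $n$ independent variables in $[0,1]$. Let $\mu$ be its unconditional mean, and set $c=\mu+\tau$.

Call the costs *typical* if

$$
L\ge\mathbb EL-p\tau,\qquad M\le\mathbb EM+p\tau,\qquad
\Pr\bigl(|G(\tilde x)-\mu|\le\tau\mid g_1,\dots,g_n\bigr)\ge\tfrac12.
$$

By (3.2) and Markov's inequality, the costs are typical with probability at least $1-6/n^2$. For typical costs,

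$$
D\{x\mid G(x)\le c\}\ \ge\ \tfrac12e^{L+p(\mu-\tau)}\ \ge\ \alpha:=\tfrac12\exp(\mathbb EL+p\mu-2p\tau),\tag{3.9}
$$

and

$$
G(z)\le c\quad\Longrightarrow\quad W(z)\le e^{M+pc}\le\gamma:=\exp(\mathbb EM+p\mu+2p\tau).\tag{3.10}
$$

The numbers $c$, $\alpha$ and $\gamma$ are deterministic. For $n\ge3$, (3.9) implies $\alpha\le1$.

*Step 3: the instance.* Let $\nu=\lceil(\ln n)/\alpha\rceil\le2(\ln n)/\alpha$. Draw $x^1,\dots,x^\nu$ from $D$, independently of one another and of the costs. Put

$$
F_0=\{z\mid W(z)>\gamma\},\qquad F=F_0\cup\bigcup_{l=1}^{\nu}\{z\mid z\ge x^l\}.
$$

Then $F$ is a nonempty up-set. For (1.1), take $f=\mathbf 1_F$ and $c_1=c$.

Suppose the costs are typical. By (3.10), every point of $F_0$ costs more than $c$. By (3.9), some $x^l$ costs at most $c$ with probability at least $1-1/n$. Hence, with probability $1-o(1)$, every optimal solution of either problem lies in $F\setminus F_0$.

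*Step 4: counting evaluations.* Fix the costs and the algorithm's random choices. Run the algorithm for at most $S$ evaluations, answering as if the set were $F_0$. The points evaluated do not depend on $x^1,\dots,x^\nu$. Each such point $z\notin F_0$ belongs to $F$ with probability at most $\nu W(z)\le\nu\gamma$.

If none of these points lies in $F\setminus F_0$, the true run coincides with this run for its first $S$ evaluations. The probability of returning an optimal solution within $S$ evaluations is therefore at most

$$
o(1)+S\nu\gamma\le o(1)+4S(\ln n)\exp\bigl(-\Psi(p)+4\Gamma\tau\bigr).
$$

By (3.8), this is $o(1)$ when $S\le\exp(\Phi-Cn^{3/4}\ln n)$ and $C$ is large enough. Since $F$ was drawn independently of the costs, the same bound holds for some fixed realization of $F$. **Q.E.D.**

**COROLLARY 3.1** *Let $m=1$, and let the $g_i$ satisfy* (A1) *and* (A2) *with a common distribution that does not depend on $n$. In the sense of Theorem 3.1, the number of evaluations needed is $(\beta+o(1))^n$, where*
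$$\beta=\exp\Bigl(\sup_{p>0}\varphi_1(p)\Bigr)\le N+1.$$
*Equality holds if and only if $g_1$ is deterministic.*

PROOF. The first assertion follows from Theorem 3.1, and (3.7) gives $\beta\le N+1$.

If $g_1$ is deterministic, take $W_k=e^{-p(g_1(N)-g_1(k))}$. All $\theta_k$ then equal $1$, and (3.7) tends to $N+1$ as $p\to\infty$.

Conversely, suppose that $\beta=N+1$. Along a maximizing sequence $(p,w)$, each of the $N+1$ terms of (3.7) tends to $1$ in probability. The first term is at most $1-e^{-p}$, so $p\to\infty$. Moreover $\theta_k/\theta_0\to1$ in probability, so

$$
g_1(k)-p^{-1}\ln(W_k/W_0)\to0
$$

in probability. Thus each $g_1(k)$ is almost surely constant. **Q.E.D.**

For several constraints we have not determined the exact exponent. The splitting method still gives an exponential saving.

**THEOREM 3.2** *Fix $m$, $N$ and $K$. Let $g_{ij}(k)=a_{ij}k/N$, where the $a_{ij}\in[0,1]$ are independent with densities at most $K$. There is a number $\beta'<N+1$, depending only on $m,N,K$, with the following property. For every fixed nondecreasing $f$ and fixed budgets $c_j\ge0$, the splitting method solves* (1.1) *within $(\beta')^n$ evaluations with probability $1-o(1)$.*

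PROOF. Put $p_0=2N^3(2K)^m$. For $p\le p_0$, the sum in (2.2) is at most

$$
\sum_{z\in X}\pi_p(z)\le\left(N+1-Ne^{-p_0m/N}\right)^n.\tag{3.11}
$$

For $p\ge p_0$, it is at most $\sum_{z\in F^*}e^{-p_0v(z)}$.

Let $V(A)=\min_{z\in A}v(z)$. Changing one vector $a_i=(a_{i1},\dots,a_{im})$ changes $V(A)$ by at most $1$. The argument for (3.4) gives a deterministic set $F_0$ such that $\mathbb EV(F_0)\ge-\tau$, and $F^*\subseteq F_0$ with probability at least $1-1/n$. We may assume that $F_0\ne\emptyset$.

Put $h(z)=\mathbf 1_{F_0}(z)e^{-p_0v(z)}$, and define

$$
H_i(k)=\sum_{z_{i+1},\dots,z_n}\ \max_{z_1,\dots,z_{i-1}}h(z_1,\dots,z_{i-1},k,z_{i+1},\dots,z_n),
\qquad Z_i=\sum_kH_i(k).
$$

Let $Z_{n+1}=e^{-p_0V(F_0)}$. As in (3.1), $\max_kH_i(k)\le Z_{i+1}$.

Whether $H_i(k)$ is positive does not depend on the costs. When it is, write $H_i(k)=e^{-p_0u_k}$. Summing over pairs of such indices, we have

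$$
\ln\frac{Z_i}{Z_{i+1}}\le\sum_{k<l}e^{-p_0|u_k-u_l|}.
$$

Condition on all cost vectors except $a_i$. Write $a_i=(t,t+d_2,\dots,t+d_m)$ with $d\in[-1,1]^{m-1}$. For fixed $d$, the function $u_k$ is affine in $t$ with slope $k/N$. Integrating first over $t$ gives

$$
\mathbb E\,e^{-p_0|u_k-u_l|}\le K^m\,2^{m-1}\,\frac{2N}{p_0}=\frac1{2N^2}.
$$

There are at most $N^2$ pairs, so $\mathbb E\ln(Z_i/Z_{i+1})\le1/2$. Hence $\mathbb E\ln Z_1\le n/2+p_0\tau$. By (3.2), with probability $1-o(1)$,

$$
\sum_{z\in F^*}e^{-p_0v(z)}\le Z_1\le e^{n/2+2p_0\tau}.
$$

Also $\delta\ge n^{-2}$ with probability $1-o(1)$. Since $e^{1/2}<2\le N+1$, the result follows from (3.11) and Theorem 2.1. **Q.E.D.**

## 4 Applications to reliability optimization

Consider a coherent system of $n$ subsystems. Subsystem $i$ contains $l_i$ parallel components of reliability $r_i$, and we may add $x_i\in\{0,\dots,N\}$ more. Its reliability becomes $1-(1-r_i)^{l_i+x_i}$. The system reliability $R_s(x)$ is nondecreasing in $x$, whatever the network. Let $g_i(x_i)$ be the cost of the added components. The redundancy allocation and cost minimization problems are

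$$
\max\{R_s(x)\mid G(x)\le c,\ x\in X\},
\qquad
\min\{G(x)\mid R_s(x)\ge R_0,\ x\in X\}.\tag{4.1}
$$

These are the two problems of [17, Section 4] in the case of integer variables and one separable resource.

**COROLLARY 4.1** *Fix any coherent system, its component reliabilities, and a budget $c\ge0$ or an attainable target $R_0$. If the costs satisfy* (A1) *and* (A2)*, the splitting method solves the corresponding problem in* (4.1) *with $\exp(\Phi+o(n))$ evaluations of $R_s$, with probability $1-o(1)$. With a fixed number of linear resources as in Theorem 3.2, it maximizes $R_s$ with at most $(\beta')^n$ evaluations, where $\beta'<N+1$, with probability $1-o(1)$.*

PROOF. Apply Theorems 3.1(i) and 3.2 with $f=R_s$ or $F=\{x\mid R_s(x)\ge R_0\}$. **Q.E.D.**

The lower bound in Theorem 3.1 concerns methods valid for all monotone objectives. It does not exclude faster methods that use the algebraic form of $R_s$ or the structure of a particular network.

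For $N=1$, write $a_i=g_i(1)$. Then $Q_p(F)$ is itself a reliability. It is the probability that the system with structure function $\mathbf 1_F$ survives to time $p$ when component $i$ fails at rate $a_i$. The splitting method thus lets components fail at rates equal to their prices and clones the surviving systems.

Suppose that the $a_i$ are independent copies of a random price $a$. Taking $w_0=e^{-\lambda}$ in (1.3) gives

$$
\ln\beta=\sup_{p,\lambda>0}J(p,\lambda),\qquad
J(p,\lambda)=\mathbb E\ln r,\qquad
r=1+e^{-|\lambda-pa|}-e^{-\max(\lambda,pa)}.\tag{4.2}
$$

**EXAMPLE 4.1** *If $a$ is uniform on $[0,1]$, then $1.361<\beta<1.364$.*

For $\lambda\ge p$, the quantity $r$ is nonincreasing in $\lambda$, so we may assume that $\lambda\le p$. Put $y=(e^\lambda-1)e^{-p}$. Integration and Landen's identity for the dilogarithm give

$$
pJ(p,\lambda)=\int_0^p\ln\bigl(1+(e^\lambda-1)e^{-t}\bigr)\,dt-\frac{\lambda^2}{2}
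=\operatorname{Li}_2(1-e^{-\lambda})+\operatorname{Li}_2(-y),
$$

where $\operatorname{Li}_2(t)=\sum_{k\ge1}t^k/k^2$. In particular $J(2.53,1.713)>0.3088$, which gives the lower bound.

For the upper bound we show that $J<0.31$. Since $r\le2-e^{-\lambda}$, this holds when $\lambda\le0.45$. Otherwise write $p(J-0.31)=h_1(\lambda)+h_2(y)$, where

$$
h_1(\lambda)=\operatorname{Li}_2(1-e^{-\lambda})-0.31\ln(e^\lambda-1),\qquad
h_2(y)=\operatorname{Li}_2(-y)+0.31\ln y.
$$

We have $h_2'(y)=(0.31-\ln(1+y))/y$, so

$$
h_2(y)\le h_2(e^{0.31}-1)<-0.648.
$$

The derivative $h_1'(\lambda)=(\lambda-0.31e^\lambda)/(e^\lambda-1)$ is negative, then positive, then negative. Its last zero is $\lambda_0=1.704\ldots$. Hence, for $\lambda\ge0.45$,

$$
h_1(\lambda)\le\max\{h_1(0.45),h_1(\lambda_0)\}<0.646.
$$

Thus $J<0.31$, and $\beta\le e^{0.31}<1.364$.

For instance, consider any fixed hitting set instance with $n$ elements and polynomially many sets. With independent uniform weights, a minimum weight solution is found with high probability in $O(1.364^n)$ operations and polynomial memory. With equal weights, no bound $O((2-\varepsilon)^n)$ is possible unless the Strong Exponential Time Hypothesis fails [7].

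**EXAMPLE 4.2** *If $a$ is uniform on $[1-\sigma,1]$, then*

$$
\beta=2-\left(\tfrac14+o(1)\right)\sigma\ln\frac1\sigma\qquad(\sigma\to0).
$$

For the lower bound, take $p=\ln(1/\sigma)$ and $\lambda=p(1-\sigma/2)$. Then $2-r\to0$ uniformly in $a$, and $\mathbb E(2-r)=(1+o(1))p\sigma/4$.

For the upper bound, choose $(p,\lambda)$ with $e^{J}\ge\beta-\sigma$. Since $\beta\to2$, the variable $\lambda-pa$ tends to $0$ in probability. It is uniform on an interval of length $p\sigma$, so it tends to $0$ uniformly. Therefore

$$
\mathbb E(2-r)\ge(1-o(1))\left(\frac{p\sigma}{4}+e^{-p}\right)\ge\left(\tfrac14-o(1)\right)\sigma\ln\frac1\sigma.
$$

Jensen's inequality $e^J\le\mathbb Er$ completes the calculation.

Redundancy allocation is NP-hard already for series systems [6]. Example 4.2 shows that, for binary redundancy decisions in any coherent system, an arbitrarily small fixed spread of independent uniform prices gives an exponential saving over enumeration.
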